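\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\begin{document}

\title{The optimal recall of an associative memory model storing finite limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a limit cycle of fixed length $l$ can be recalled from Hebbian couplings that store $\alpha N$ random patterns as such cycles, when the couplings are kept and the recall dynamics is free.
The optimal overlaps are given by the least solution of $l$ stationary state equations, which are built from the noise factor of Mimura, Kawamura and Okada.
They are approached, in a number of steps independent of $N$, by neurons whose outputs are Lipschitz functions of their own past inputs.
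At all but countably many loading rates, no dynamics of this kind does better.
If the patterns outside the recalled cycle are Gaussian, neither does any algorithm that multiplies the coupling matrix by $o(N/\log N)$ vectors with $O(\log N)$-bit entries.

Within these classes, the storage capacity for long cycles cued by one exact pattern can be raised from $0.269$ to an explicit constant, numerically $0.334$, and no further.
For every $l\ge3$ and a sufficiently accurate but imperfect cue, the optimal overlap falls discontinuously from $1$ at an explicit loading rate, which is asymptotic to $4/l$.
\end{abstract}

\maketitle

\section{Introduction}

Correlation-type associative memories can store sequences as well as static patterns.
With threshold neurons the storage capacity is $0.138$ for static patterns \cite{hopfield,ags}.
D\"uring et al found $0.269$ for one long sequence \cite{during}, and Kawamura and Okada solved the transient dynamics of that model \cite{kawamura}.
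Mimura, Kawamura and Okada connected the two cases by storing the patterns as many cycles of length $l$ \cite{mko}.
Under the Maxwell construction ansatz they obtained
\begin{equation}
m={\rm erf}\Bigl(\frac{m}{\sqrt{2\alpha\rho}}\Bigr),\qquad
\rho=\frac{1-U^{2l}}{(1-U^2)(1-U^l)^2},
\label{eq:mko}
\end{equation}
where $m$ is the overlap and $U$ the susceptibility.
The resulting capacity rises from $0.138$ to $0.269$ with $l$.
Aguilera and De Martino have recently extended the path-integral theory to other dynamical attractors \cite{aguilera}.

These results fix the neuron as well as the couplings.
Nonmonotonic and two-stage neurons are known to read Hebbian couplings more effectively \cite{morita,shiino,yanai}, and nonmonotonic neurons have also been studied for sequences \cite{katayama}.
Such analyses of particular neurons leave open how much can be gained in all.

Questions of this type have been answered in high-dimensional estimation.
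Message passing is optimal among first-order methods with a bounded number of steps, for matrices with independent entries \cite{cmw,mw} and for symmetric rotationally invariant matrices \cite{dlm}.
In those problems the transpose of the matrix is available.
Synapses transmit in one direction only, and for $l\ge3$ the coupling matrix is not symmetric.
Lower bounds for general matrix--vector algorithms are known for eigenvector problems \cite{ser,chenzhang} and for linear algebra without the transpose \cite{dem,hht}, but they do not give the exact attainable overlap.

In this paper we find the optimal overlaps for the couplings of \cite{mko}, for every fixed $l$ and for cues with independent errors, at all but countably many loading rates (Theorem \ref{th:main}).
For binary patterns the optimum is over local Lipschitz dynamics with a bounded number of steps.
If the other cycles are Gaussian, it is over all algorithms that use $o(N/\log N)$ forward products with vectors of logarithmic precision.
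The function $\rho$ of (\ref{eq:mko}), extended to two variables, determines the answer.
We then obtain the optimal storage capacity of long cycles (Theorem \ref{th:long}) and a discontinuous transition at finite $l$ (Theorem \ref{th:jump}).

We use Gaussian conditioning \cite{bolthausen,bayati}, the reduction to a Gaussian channel \cite{cmw,mw}, and the divergence-free estimator of orthogonal message passing \cite{maping,vamp,dlm}.
The new step is a matrix inequality for the covariance of the crosstalk noise.
It holds for every forward algorithm, it can be saturated, and its error does not accumulate with time.

\section{Definitions}

The network has $N$ neurons and stores $p$ patterns as $p/l$ cycles.
The length $l\ge1$ is fixed, and $p/N\to\alpha\in(0,\infty)$.
The cycle to be recalled consists of independent uniform patterns $\xi^\mu\in\{-1,1\}^N$, with $\mu$ taken modulo $l$.
We write $\bar x=x/\sqrt N$ for a vector $x$.
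The other patterns, divided by $\sqrt N$, are the rows of an independent $(p-l)\times N$ matrix $X$.
The couplings are
\begin{equation}
J=\sum_\mu\bar\xi^{\mu+1}(\bar\xi^\mu)^T+X^TSX,
\label{eq:J}
\end{equation}
where $S$ is block diagonal and each block is the $l\times l$ cyclic shift.
In the \emph{binary model}, which is that of \cite{mko}, the entries of $\sqrt NX$ are independent uniform signs.
In the \emph{Gaussian model} they are independent standard normal variables.

The cue $c^\mu$ is obtained by flipping each bit of $\xi^\mu$ independently with probability $(1-m_0^\mu)/2$.
The initial overlaps $m_0^\mu\in[0,1]$ are fixed and are not all zero.
The usual initial condition has only one nonzero $m_0^\mu$.
A recall procedure returns vectors $\hat x^\mu\in[-1,1]^N$, with overlaps $m^\mu=\ip{\xi^\mu}{\hat x^\mu}/N$.
We consider two classes of procedures.

A \emph{local dynamics} has the form
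\begin{equation}
x_i(t)=F_t\bigl(c_i;h_i(1),\dots,h_i(t-1)\bigr),\qquad h(t)=Jx(t),\qquad 1\le t\le T,
\end{equation}
with $c_i=(c_i^\mu)_\mu$ and $\hat x_i^\mu=\hat F^\mu(c_i;h_i(1),\dots,h_i(T))$.
The number of steps $T$ and the Lipschitz functions $F_t,\hat F^\mu$ do not depend on $N$.
This class allows nonmonotonic outputs, self-couplings and arbitrary memory inside a neuron.

A \emph{forward algorithm} is any randomized algorithm that sees the cues, chooses $T=o(N/\log N)$ vectors $u_t$ adaptively, and receives $Ju_t$ exactly.
The entries of $u_t$ are integers bounded by a fixed power of $N$.
Its other computations are unrestricted.
The spin dynamics of \cite{mko}, run for $T$ steps, is an example.

We also need the estimation of one bit.
Let $\xi$ be a bit of pattern $\mu$, let $c$ be its cue, and let $y=\gamma\xi+\sqrt\gamma z$ with $z$ standard normal.
The posterior mean is $\hat\xi=\tanh(y+c\,{\rm artanh}\,m_0^\mu)$.
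We define
\begin{equation}
M_\mu(\gamma)=\E|\hat\xi|,\qquad
\varepsilon_\mu(\gamma)=\E(1-\hat\xi^2),\qquad
\theta_\mu(\gamma)=\frac1{\varepsilon_\mu(\gamma)}-1-\gamma .
\end{equation}
Without a cue, $M_\mu(\gamma)={\rm erf}\sqrt{\gamma/2}$.
If $\gamma=\infty$ or $m_0^\mu=1$, we put $M_\mu=1$ and $\theta_\mu=\infty$.
Otherwise $\E(\xi-\hat\xi)\xi=\E(\xi-\hat\xi)^2=\varepsilon_\mu$, and integration by parts gives $\E(\xi-\hat\xi)z=-\sqrt\gamma\,\varepsilon_\mu$.
Hence
\begin{equation}
\xi-\hat\xi=\varepsilon_\mu\bigl(\xi-\sqrt\gamma\,z-\sqrt{\theta_\mu}\,r^\mu\bigr).
\label{eq:res}
\end{equation}
If $\gamma>0$, then $\theta_\mu>0$ because the left-hand side is bounded.
Also $\theta_\mu(0)>0$ if $m_0^\mu>0$.
In these cases $r^\mu$ is a Lipschitz function of $(\xi,c,z)$ with mean zero and variance one, orthogonal to $\xi$ and $z$.

The identity $\varepsilon_\mu'=-\E(1-\hat\xi^2)^2$ \cite{guo} gives $\varepsilon_\mu'\le-\varepsilon_\mu^2$, so $\theta_\mu$ is nondecreasing.
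So is $M_\mu$, which is the best overlap attainable from $(c,y)$.
Both are continuous on $[0,\infty]$, since
\begin{equation}
\varepsilon_\mu(\gamma)\le\E\sqrt{1-\hat\xi^2}=\sqrt{1-(m_0^\mu)^2}\,\exp(-\gamma/2).
\label{eq:bhat}
\end{equation}

Below, ``whp'' means with probability tending to one as $N\to\infty$.
The symbol $o(1)$ refers to convergence in probability, in the Euclidean or operator norm.
The letter $\zeta$ runs over the $l$th roots of unity.

\section{Conditioning analysis}

Consider the Gaussian model and any procedure that multiplies $J$ by $T=o(N)$ adaptively chosen vectors, which we call queries.
We may assume that they are linearly independent, since a redundant query can be replaced by a coordinate vector.
Let $V=(v_1,\dots,v_T)$ be their Gram--Schmidt basis and put $Y=XV$.
Write $SY=EL$, where $E=(e_1,\dots,e_T)$ has orthonormal columns and $L$ is upper triangular with positive diagonal.

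We reveal $Xv_1,X^Te_1,Xv_2,X^Te_2,\dots$ in this order.
At each stage, the part of $X$ between the orthogonal complements of the directions already used still has independent Gaussian entries.
Therefore
\begin{align}
Xv_t&=w_t+\sum_{s<t}\bigl(\ip{g_s}{v_t}-\ip{e_s}{w_t}\bigr)e_s,\label{eq:Xv}\\
X^Te_t&=g_t+\sum_{s\le t}\bigl(\ip{Xv_s}{e_t}-\ip{g_t}{v_s}\bigr)v_s.
\end{align}
All entries of the vectors $w_t$ and $g_t$ are independent $N(0,1/N)$ variables, independent of the $\xi^\mu$, the cues and the randomness of the procedure.
Their components along directions already used cancel in these formulas, and have been supplied independently.
The fresh component in (\ref{eq:Xv}) shows that $Y$ has full rank almost surely.

Define
\begin{equation}
\bm_\mu=V^T\bar\xi^\mu,\qquad \lambda_{\mu+1}=(L^T)^{-1}\bm_\mu,\qquad
y_t=g_t+\sum_\mu\lambda_{\mu,t}\,\bar\xi^\mu .
\label{eq:y}
\end{equation}
Since $L$ is triangular, $\lambda_{\mu,t}$ is determined before $g_t$ is drawn.
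By (\ref{eq:J}), column $t$ of $JVL^{-1}$ equals
\begin{equation}
y_t+\sum_{s\le t}\bigl(\ip{Xv_s}{e_t}-\ip{g_t}{v_s}\bigr)v_s .
\label{eq:answer}
\end{equation}
The sum is the retarded self-interaction.

Let $B$ be the strictly upper triangular matrix with entries $B_{st}=\ip{g_s}{v_t}-\ip{e_s}{w_t}$ for $s<t$.
The response matrix is $G=L^{-1}B$, which is also strictly upper triangular.
The noise covariance is $R=Y^TY=L^TL$.
Thus
\begin{equation}
B^TB=G^TRG,\qquad B^T\lambda_\mu=G^T\bm_{\mu-1}.
\label{eq:BG}
\end{equation}
For a symmetric matrix $C$ we put
\begin{equation}
\Phi_\alpha(C)=\frac\alpha l\sum_\zeta\bigl[(1-\zeta G)^{-1}\bigr]^\dagger C\,(1-\zeta G)^{-1}
=\alpha\sum_{j\equiv k\ ({\rm mod}\ l)}(G^T)^jCG^k .
\end{equation}

\begin{lemma}\label{lem:cond}
Let $Z=(g_1,\dots,g_T)$. Then
\[
B=Z^TV+o(1),\qquad (1-o(1))\Phi_\alpha(I)\preceq R\preceq(1+o(1))\Phi_\alpha(I).
\]
These estimates hold simultaneously for the matrices of the first $t$ steps, for all $t\le T$.
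\end{lemma}

\noindent\emph{Proof.}
The entries of $Z^TV-B$ are $\ip{e_s}{w_t}$ for $s<t$ and $\ip{g_s}{v_t}$ for $s\ge t$.
They are components of Gaussian vectors along orthonormal directions fixed before those vectors are drawn.
They are therefore independent $N(0,1/N)$ variables, and the matrix has norm $O(\sqrt{T/N})$ in probability.

With $W=(w_1,\dots,w_T)$, equation (\ref{eq:Xv}) reads $Y=W+SYG$.
If $P_\zeta$ is the spectral projection of $S$ for $\zeta$, then
\begin{equation}
P_\zeta Y=P_\zeta W(1-\zeta G)^{-1}.
\label{eq:PY}
\end{equation}
Divide the rows of $W$ into $l$ blocks according to their position in the cycle.
Placed side by side, the blocks form a $(p/l-1)\times lT$ Gaussian matrix, whose Gram matrix is $(\alpha/l)I+o(1)$.
In an orthonormal basis, $P_\zeta W$ is a combination of these blocks with coefficients of modulus $l^{-1/2}$.
Hence $W^TP_\zeta W=(\alpha/l)I+o(1)$.
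Summing $Y^TP_\zeta Y$ over $\zeta$ gives the estimate for $R$.
The last assertion follows by taking leading blocks, because $G$ is upper triangular.
\eop

The relation $R=\Phi_\alpha(C)$ is, up to normalization, the noise covariance of the path-integral theory \cite{mko}.
Lemma \ref{lem:cond} shows that it holds for arbitrary adaptive procedures with $o(N)$ steps.

\section{The stationary state}

\subsection{The stationary state equations}

We extend the noise factor in (\ref{eq:mko}) to two variables,
\begin{equation}
\rho(U,U')=\frac1l\sum_\zeta\frac1{(1-\zeta^{-1}U)(1-\zeta U')}
=\frac{1-(UU')^l}{(1-UU')(1-U^l)(1-U'^l)},
\end{equation}
and define numbers $Q_{jk}$ by
\begin{equation}
{\cal Q}(U,U')=\sum_{j,k\ge0}Q_{jk}U^jU'^k=\frac{\alpha\rho(U,U')}{1-\alpha UU'\rho(U,U')} .
\label{eq:Q}
\end{equation}
For a finitely supported sequence $a=(a_k)_{k\ge0}$, let $Q[a]=\sum Q_{jk}a_ja_k$.
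Note that $Q_{jk}=0$ unless $j\equiv k$ modulo $l$.
Each term of ${\cal Q}=\sum_n\alpha^{n+1}(UU')^n\rho^{n+1}$ gives a nonnegative form.
If $a_n$ is the last nonzero entry, term $n$ contributes $\alpha^{n+1}a_n^2$.
Thus $Q$ is positive definite and increases with $\alpha$.

For $\theta\in[0,\infty]^l$, define
\begin{equation}
\Psi_{\mu+1}(\theta)=\sup_{a,b}\frac{a_0^2}{Q[a]+Q[b]},\qquad
a_k-a_{k+1}=\sqrt{\theta_{\mu-k}}\;b_k\ \ \text{whenever }\theta_{\mu-k}<\infty .
\label{eq:Psi}
\end{equation}
The supremum is over nonzero pairs of finitely supported real sequences.
Since $Q[b]$ is a sum over residue classes, we may take $b_k=0$ where $\theta_{\mu-k}$ is $0$ or $\infty$.
For the same reason, $\Psi$ is nondecreasing and lower semicontinuous in $\theta$.
The stationary state equations are
\begin{equation}
\gamma_\mu=\Psi_\mu(\theta),\qquad \theta_\mu=\theta_\mu(\gamma_\mu),\qquad m_*^\mu=M_\mu(\gamma_\mu).
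\label{eq:stat}
\end{equation}

Iteration from $\gamma^{(0)}=0$ gives a nondecreasing sequence $\gamma^{(n)}$.
Its limit $\gamma^*(\alpha)\in[0,\infty]^l$ solves (\ref{eq:stat}), and lies below every $\gamma$ with $\Psi(\theta(\gamma))\le\gamma$.
Every $\gamma^{(1)}_\mu$ is positive: take $a=(1,\dots,1,0,\dots)$ with the jump at a cued pattern.
We write $m_*^\mu(\alpha)$ for the overlaps of this least solution.
They are nonincreasing in $\alpha$.

\begin{theorem}\label{th:main}
Fix $l$, the initial overlaps, $0<\alpha'<\alpha$ and $\delta>0$.

(a) Whp $m^\mu\le m_*^\mu(\alpha')+\delta$ for all $\mu$. This holds for every forward algorithm in the Gaussian model, and for every local dynamics in either model.

(b) There is a local dynamics for which, in either model, whp $m^\mu\ge m_*^\mu(\alpha)-\delta$ for all $\mu$.
\end{theorem}

The two bounds agree wherever $m_*^\mu$ is continuous, hence at all but countably many $\alpha$.
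Appendix \ref{app:univ} shows that a local dynamics behaves in the same way in both models.
Moreover, $\|J\|=O(1)$ whp, so rounding its outputs $x(t)$ to multiples of $1/N$ changes the overlaps by $o(1)$ and turns it into a forward algorithm.
It therefore suffices to work in the Gaussian model, and to prove (a) for forward algorithms.
Both parts use the following lemma.

\begin{lemma}\label{lem:alg}
Let $G$ be nilpotent, and let $C,R,D$ be symmetric matrices with
\[
R\succeq\Phi_\alpha(C),\qquad C\succeq G^TRG+D .
\]
Then $R\succeq\sum_{j,k}Q_{jk}(G^T)^jDG^k$, with equality if both hypotheses are equalities.
Suppose further that $D=\sum_\mu(\bm_\mu\bm_\mu^T+\bn_\mu\bn_\mu^T)$, where $\bm_\mu-G^T\bm_{\mu-1}=\sqrt{\theta_\mu}\,\bn_\mu$ whenever $\theta_\mu<\infty$, and that $\theta\ne0$.
Then
\begin{equation}
R\succeq\sum_\mu\frac{\bm_\mu\bm_\mu^T}{\Psi_{\mu+1}(\theta)} .
\label{eq:key}
\end{equation}
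\end{lemma}

\noindent\emph{Proof.}
The map $\Phi_\alpha$ preserves order, so $R\succeq\Phi_\alpha(D)+\Phi_\alpha(G^TRG)$.
Substitute this inequality into itself repeatedly.
The remainder eventually vanishes because $G$ is nilpotent, and the resulting series is that of (\ref{eq:Q}).

For a vector $x$, put $a_k^\mu=\bm_{\mu-k}^TG^kx$ and $b_k^\mu=\bn_{\mu-k}^TG^kx$.
The pair $(a^\mu,b^\mu)$ satisfies the constraint in (\ref{eq:Psi}).
Since $Q_{jk}$ vanishes unless $j\equiv k$,
\[
x^TRx\ge\sum_\mu\bigl(Q[a^\mu]+Q[b^\mu]\bigr)\ge\sum_\mu\frac{(\bm_\mu^Tx)^2}{\Psi_{\mu+1}(\theta)} .
\]
\eop

\subsection{The upper bound}

Put $\gamma=\gamma^*(\alpha')$ and $\theta_\mu=\theta_\mu(\gamma_\mu)>0$.
Let ${\cal U}$ be the set of $\mu$ with $\theta_\mu<\infty$.
For $\mu\notin{\cal U}$ we have $m_*^\mu(\alpha')=1$, and we treat $\xi^\mu$ as known.
We show that the algorithm never collects a signal-to-noise ratio larger than $\gamma_\mu$ on the remaining patterns.

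\emph{Step 1: reduction to a Gaussian channel.}
Call the array of integers $\ip{\xi^\mu}{u_t}$ the record.
It has $\exp(O(T\log N))=\exp(o(N))$ possible values.
Together with the queries it determines the $\bm_\mu$, and
\[
\ip{g_s}{v_t}=\ip{y_s}{v_t}-\sum_\mu\lambda_{\mu,s}\bm_{\mu,t}.
\]
By (\ref{eq:Xv}), (\ref{eq:y}) and (\ref{eq:answer}), the whole run can be computed step by step from the record, the cues, the randomness of the algorithm, the $w_t$ and the $y_t$.

For each possible value of the record, define a trial run by doing this computation with that value, whether or not it is correct.
All trial runs use the same $w_t$ and $g_t$, and each forms $y_t$ from (\ref{eq:y}) with its own coefficients.
In a trial run, the unknown patterns enter only through the cues and the observations $y_t$.
The coefficients $\lambda_{\mu,t}$ are functions of earlier data.
The trial run with the correct record is the true run.

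Let $\Lambda_t$ be the matrix $(\lambda_{\mu,s}/\sqrt{\gamma_\mu})$, with rows $s\le t$ and columns $\mu\in{\cal U}$.
Stop a trial run at the first step $\tau$ with $\|\Lambda_\tau\|>1$, before $y_\tau$ is observed.
If this never happens, put $\tau=T$.
Let $\Lambda$ consist of the rows whose observations were made, so that $\|\Lambda\|\le1$.
Append $|{\cal U}|$ observations of the form (\ref{eq:y}), with fresh noise and with the rows of $(I-\Lambda^T\Lambda)^{1/2}$ as normalized coefficients.
The enlarged matrix has orthonormal columns $o_\mu$.

The likelihood of all the observations is a product of Gaussian densities.
Its quadratic term in the unknown patterns is constant, since the $o_\mu$ are orthonormal and $\|\xi^\mu\|^2=N$.
After the known patterns are subtracted from the $y_t$, it is therefore proportional to $\exp\sum_{\mu\in{\cal U}}\ip{\xi^\mu}{y^\mu}$, where
\[
y^\mu=\sqrt N\sum_t\lambda_{\mu,t}y_t=\gamma_\mu\xi^\mu+\sqrt{\gamma_\mu}\,z^\mu,\qquad
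z^\mu=z(o_\mu),\qquad z(o)=\sqrt N\sum_to_tg_t .
\]
Given the data of the trial run, the unknown bits are thus independent, with means
\[
\hat\xi_i^\mu=\tanh(y_i^\mu+c_i^\mu\,{\rm artanh}\,m_0^\mu).
\]

The span of $v_1,\dots,v_\tau$ and of the outputs, if any, is determined by these data and has dimension at most $T+l$.
Let $\Pi$ be the projection onto it.
Hoeffding's inequality and a $1/2$-net give
\[
{\rm Prob}\bigl[\|\Pi(\xi^\mu-\hat\xi^\mu)\|>\eta\sqrt N\bigr]\le5^{T+l}\exp(-\eta^2N/8)
\]
for every $\eta>0$.
Summing over all trial runs, we obtain for the true run
\begin{equation}
\|\Pi(\xi^\mu-\hat\xi^\mu)\|=o(\sqrt N),\qquad \mu\in{\cal U}.
\label{eq:post}
\end{equation}

\emph{Step 2: two constraints on the true run.}
Let $\phi,\phi'$ be Lipschitz functions.
The site average of $\phi(\xi_i,c_i,z_i(o))\,\phi'(\xi_i,c_i,z_i(o'))$ differs from its expectation by $o(1)$, uniformly over unit vectors $o,o'$.
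Indeed, Bernstein's inequality applies to each fixed pair, the average is $O(1)$-Lipschitz in $(o,o')$ whp, and a net of fixed mesh has $\exp(o(N))$ points.

Evaluate $r^\mu$ of (\ref{eq:res}) at each site, with $z=z_i^\mu$.
By the uniform estimate and the orthogonality properties of $r^\mu$, the Gram matrix of the vectors
\[
g_1,\dots,g_T,\qquad \bar\xi^\mu\ (\text{all }\mu),\qquad \bar r^\mu\ (\mu\in{\cal U})
\]
is $I+o(1)$.
From now on all matrices refer to the first $\tau$ steps.
Lemma \ref{lem:cond} and (\ref{eq:BG}) give
\begin{equation}
G^TRG+\sum_\mu\bm_\mu\bm_\mu^T+\sum_{\mu\in{\cal U}}(V^T\bar r^\mu)(V^T\bar r^\mu)^T\preceq(1+o(1))I .
\label{eq:bessel}
\end{equation}

Next we claim that $\sqrt{\gamma_\mu}\,V^T\bar z^\mu=B^T\lambda_\mu+o(1)$.
The appended noise is independent of $V$ and contributes $O(\sqrt{T/N})$.
The observed part of $\lambda_\mu$ has norm at most $\sqrt{\gamma_\mu}$, so Lemma \ref{lem:cond} applies to it.
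A possible unobserved last entry multiplies the last row of $B$, which is zero.
This proves the claim.
Now (\ref{eq:res}), (\ref{eq:BG}) and (\ref{eq:post}) yield
\begin{equation}
\bn_\mu:=\frac{\bm_\mu-G^T\bm_{\mu-1}}{\sqrt{\theta_\mu}}=V^T\bar r^\mu+o(1),\qquad \mu\in{\cal U}.
\label{eq:n}
\end{equation}
We put $\bn_\mu=0$ for $\mu\notin{\cal U}$.

\emph{Step 3: the run is not stopped.}
Take $C=\sqrt{\alpha/\alpha'}\,I$, and take $D$ as in Lemma \ref{lem:alg}.
Whp $C\succeq G^TRG+D$ by (\ref{eq:bessel}) and (\ref{eq:n}), and $R\succeq\Phi_{\alpha'}(C)$ by Lemma \ref{lem:cond}.
We apply (\ref{eq:key}) at loading rate $\alpha'$, where $\Psi(\theta)=\gamma$.
Since $R=L^TL$, it gives $\sum_{\mu\in{\cal U}}\lambda_\mu\lambda_\mu^T/\gamma_\mu\preceq I$, that is, $\|\Lambda_\tau\|\le1$.

So whp the true run is not stopped, and its outputs lie in the range of $\Pi$.
By (\ref{eq:post}) and the uniform estimate of Step 2,
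\[
m^\mu=\frac1N\ip{\hat\xi^\mu}{\hat x^\mu}+o(1)\le\frac1N\sum_i|\hat\xi_i^\mu|+o(1)=M_\mu(\gamma_\mu)+o(1).
\]
This proves Theorem \ref{th:main}(a).
\eop

The number of products is optimal up to the logarithm.
With $N$ products one reads $J$, whose range for $\alpha<1$ is the span of the patterns.
In the Gaussian model this span whp contains no sign vectors other than the $\pm\xi^\mu$.
A cued pattern can then be found exactly, including when $m_*^\mu<1$, as in Theorem \ref{th:jump}(a) below.

\subsection{The optimal dynamics}

We first pass to a single-site description for a bounded number of steps.
Consider Lipschitz functions of scalar variables $(\xi^\mu,c^\mu)_\mu$ and of independent standard normal variables ${\sf g}_1,{\sf g}_2,\dots$.
At site $i$ we evaluate them with ${\sf g}_t=\sqrt Ng_{t,i}$.
Call a function \emph{available} if the resulting vector equals, up to $o(\sqrt N)$, a fixed Lipschitz function of the cues and the fields received so far.
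The cues are available, and so is any Lipschitz function of available functions.

Suppose that the queries so far are linearly independent available functions, with span ${\cal V}$ in $L^2$.
By the law of large numbers and Lemma \ref{lem:cond}, their Gram--Schmidt coefficients, the $\bm_\mu$ and $B$ converge to constants.
By induction on the number of steps, so do $G$, $R$ and $L$.
Indeed, $G=L^{-1}B$ involves only the matrix $L$ of the previous step, and $R=\Phi_\alpha(I)+o(1)$ has a positive definite limit whose Cholesky factor is the new $L$.
By (\ref{eq:PY}), $Y^TE=Y^TSYL^{-1}$ also converges.
A neuron can therefore subtract the self-interaction in (\ref{eq:answer}) with fixed coefficients, and ${\sf g}_t+\sum_\mu\lambda_{\mu,t}\xi^\mu$ is available.

We identify ${\cal V}$ with a coordinate space through its Gram--Schmidt basis, and keep the same letters for the limiting matrices.
For $\phi\in{\cal V}$, put ${\sf g}(\phi)=\sum_t(L\phi)_t{\sf g}_t$.
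We have obtained three facts.
\begin{enumerate}
\item The function ${\cal A}\phi={\sf g}(\phi)+\sum_\mu\E[\xi^\mu\phi]\,\xi^{\mu+1}$ is available.
\item The covariance of the injective map ${\sf g}(\cdot)$ is $R=\Phi_\alpha(C)$, where $C$ is the $L^2$ inner product.
\item The projection of $\phi$ onto the span of the ${\sf g}_t$ is ${\sf g}(G\phi)$, because $B=LG$.
\end{enumerate}
Any available function outside ${\cal V}$ can be added to it by one further step.

Call $\gamma\in[0,\infty)^l$ \emph{attained} if functions $y^\mu=\gamma_\mu\xi^\mu+\sqrt{\gamma_\mu}z^\mu$ are available, where the $z^\mu$ are orthonormal linear combinations of the ${\sf g}_t$.
The vector $0$ is attained.
Suppose that $\gamma$ is attained, and put $\theta_\nu=\theta_\nu(\gamma_\nu)$.
For $0<\theta_\nu<\infty$, equation (\ref{eq:res}) shows that
\[
u^\nu=\frac1{\theta_\nu}\Bigl(\frac{\hat\xi^\nu}{\varepsilon_\nu}-y^\nu\Bigr)=\xi^\nu+\frac{r^\nu}{\sqrt{\theta_\nu}}
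\]
is available.
If $\theta_\nu=\infty$, the cue is exact and we take $u^\nu=\xi^\nu$.
The $r^\nu$ are orthonormal, and they are orthogonal to all $\xi^\mu$ and ${\sf g}_t$.

For each $\mu$, choose a pair $(a,b)$ admissible in (\ref{eq:Psi}), with $a_0=1$ and with $b_k=0$ where $\theta_{\mu-k}$ is $0$ or $\infty$.
Add the functions ${\cal A}^ku^\nu$ to ${\cal V}$ successively, up to the largest $k$ in the supports.
The third fact gives $Gu^\nu=0$ and $G{\cal A}^{k+1}u^\nu={\cal A}^ku^\nu$.
The span of these functions is therefore invariant under $G$.
It lies in the span of the ${\sf g}_t$, $\xi^\nu$ and $r^\nu$, so Parseval's identity gives on it
\[
C=G^TRG+D,\qquad D[\phi]=\sum_\nu(\E\,\xi^\nu\phi)^2+\sum_\nu(\E\,r^\nu\phi)^2 .
\]
Thus the equality case of Lemma \ref{lem:alg} applies.
Put
\begin{equation}
\phi_\mu=\sum_k(a_k-a_{k+1})\,{\cal A}^ku^{\mu-k}.
\label{eq:phi}
\end{equation}
Terms with $\theta_{\mu-k}=0$ are absent.
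The component of $G^j\phi_\mu$ along the patterns is $a_j\xi^{\mu-j}$, and its component along the $r^\nu$ is $b_jr^{\mu-j}$.
Consequently
\[
\E\,{\sf g}(\phi_\mu){\sf g}(\phi_\nu)=\delta_{\mu\nu}\bigl(Q[a]+Q[b]\bigr),\qquad
{\cal A}\phi_\mu=\xi^{\mu+1}+{\sf g}(\phi_\mu).
\]
After rescaling, the vector with entries $1/(Q[a]+Q[b])$ is attained.

Attained vectors therefore approach $\Psi(\theta(\gamma))$.
By monotonicity, lower semicontinuity and induction on $n$, there is for each $n$ a sequence of attained vectors with lower limit at least $\gamma^{(n)}$.
The same then holds for $\gamma^*$.
A Lipschitz approximation of ${\rm sgn}\,\hat\xi^\mu$ as the final output proves Theorem \ref{th:main}(b).
\eop

\section{The storage capacity}

\subsection{Long cycles}

At fixed $l$ the optimal overlaps are positive at every loading rate, since a neuron with memory can keep what it has received.
The counterpart of the capacity $0.269$ is the largest loading rate at which one pattern evokes an arbitrarily long cycle.

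Let $\theta(\gamma)$ denote the function $\theta_\mu$ without a cue.
Let $\alpha(\gamma)$ be the positive root of
\begin{equation}
\gamma\bigl(1+\gamma+\theta(\gamma)\bigr)\alpha^2+(\gamma-1)\theta(\gamma)\,\alpha-\theta(\gamma)=0,
\label{eq:opt}
\end{equation}
and put $\alpha_{\rm opt}=\sup_{\gamma>0}\alpha(\gamma)$.
Numerical evaluation gives $\alpha_{\rm opt}\simeq0.334$, at $\gamma\simeq1.48$ and overlap $0.78$.

\begin{theorem}\label{th:long}
Let $m_0^0=1$, and let the other patterns have no cue.

(a) If $\alpha<\alpha_{\rm opt}$, there is $\delta>0$ such that $m_*^\mu(\alpha)\ge\delta$ for all $l$ and $\mu$.

(b) If $\alpha>\alpha_{\rm opt}$, then for every $\delta>0$ there is $k$ such that $m_*^\mu(\alpha)\le\delta$ whenever $k\le\mu<l$.
\end{theorem}

By Theorem \ref{th:main}, part (b) also limits procedures that go round the cycle any fixed number of times.

\medskip\noindent\emph{Proof.}
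Replace $Q$ in (\ref{eq:Psi}) by $Q^\infty_\alpha[a]=\alpha\sum_k(1+\alpha)^ka_k^2$, and call the result $\Psi^\infty$.
Separating the term $k=0$ gives
\[
\frac1{\Psi^\infty_{\mu+1}}
=\min_{a_1}\Bigl[\alpha+\frac{\alpha(1-a_1)^2}{\theta_\mu}+\frac{(1+\alpha)a_1^2}{\Psi^\infty_\mu}\Bigr]
=\alpha+\Bigl(\frac{\theta_\mu}\alpha+\frac{\Psi^\infty_\mu}{1+\alpha}\Bigr)^{-1}.
\]
Since $\theta_0=\infty$, the corresponding equations for $1\le\mu<l$ are solved by
\[
\tilde\gamma_1=\frac1\alpha,\qquad \tilde\gamma_{\mu+1}={\cal F}_\alpha(\tilde\gamma_\mu),\qquad
\frac1{{\cal F}_\alpha(\gamma)}=\alpha+\Bigl(\frac{\theta(\gamma)}\alpha+\frac\gamma{1+\alpha}\Bigr)^{-1}.
\]
The optimal pair for $\Psi^\infty_\mu$ is supported on $k<\mu$, and involves only $\theta_0,\dots,\theta_{\mu-1}$.
The function ${\cal F}_\alpha(\gamma)$ is continuous, increasing in $\gamma$, strictly decreasing in $\alpha$, and smaller than $1/\alpha$.
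For $\gamma>0$, the equation ${\cal F}_\alpha(\gamma)=\gamma$ is (\ref{eq:opt}).

Up to multiples of $U^l$ or $U'^l$, we have $\rho=1/(1-UU')$.
Hence $Q=Q^\infty_\alpha$ on sequences supported on $k<l$.
Induction on $\mu$ gives $\gamma_\mu^*\ge\tilde\gamma_\mu$ for $1\le\mu<l$.
If $\alpha<\alpha_{\rm opt}$, some $\gamma>0$ satisfies ${\cal F}_\alpha(\gamma)\ge\gamma$, and every $\tilde\gamma_\mu$ is at least this $\gamma$.
This proves (a).

For (b), choose $\alpha_{\rm opt}<\alpha'<\alpha$.
Lemma \ref{lem:Q}(i) in Appendix \ref{app:Q} gives $Q\succeq Q^\infty_{\alpha'}$ for large $l$.
The vector $(\infty,\tilde\gamma_1,\dots,\tilde\gamma_{l-1})$ computed at $\alpha'$ then satisfies $\Psi(\theta(\gamma))\le\gamma$, so it dominates $\gamma^*$.
Since ${\cal F}_{\alpha'}(\gamma)<\gamma$ for all $\gamma>0$, the sequence $\tilde\gamma_\mu$ tends to zero.
\eop

With the minimizing $a_1$, the output (\ref{eq:phi}) is proportional to $\tanh y^\mu-\varepsilon_\mu y^\mu/(1+\alpha)$.
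Thus the neuron that attains $\alpha_{\rm opt}$ is nonmonotonic.

\subsection{Short cycles}

At finite $l$, repeated passes round the cycle can remove the crosstalk noise completely.
Define
\begin{equation}
f(s)=\frac{(1+s^l)^2}{1+s^2+\dots+s^{2l-2}},\qquad \alpha_*(l)=\min_{s\ge0}f(s).
\end{equation}
Here $1/f(s)=\rho(U^*,U)$ at the complex susceptibility $U=s\exp(i\pi/l)$, where $U^*$ is the complex conjugate.
Since $f(1/s)=f(s)/s^2$, the minimum is attained at some $s_*\in[0,1)$.
For $l\ge3$ we have $f(s)=1-s^2+O(s^3)$, so $s_*>0$ and $\alpha_*<1$.

Writing $f(\exp(-x))=(1-\exp(-2x))\coth(lx/2)$ and using $\coth x\ge\max(1,1/x)$, we find
\[
1-\exp(-4/l)\le\alpha_*(l)\le f(1)=4/l .
\]
Numerically, $\alpha_*=0.955,\ 0.828,\ 0.709,\ 0.388,\ 0.263$ for $l=3,4,5,10,15$.
We put
\[
\kappa_l=\frac{s_*^l\sqrt{\alpha_*}}{2(1+s_*^l)^2}.
\]

\begin{theorem}\label{th:jump}
Let $l\ge3$.

(a) If $\alpha\ge\alpha_*$, then $\gamma^*_\mu\le(\sqrt\alpha-\sqrt{\alpha_*}+\kappa_l)^{-2}$ for all $\mu$ and all initial overlaps.

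(b) Suppose that $\sqrt{1-(m_0^\nu)^2}\le\frac45(1-\alpha_*)$ for some $\nu$.
Then $m_*^\nu(\alpha)=1$ for every $\alpha<\alpha_*$.
If $l\ge15$, this holds for all $l$ patterns.

In particular, if the cue in (b) is imperfect, $m_*^\nu$ is discontinuous at $\alpha_*(l)$.
\end{theorem}

\noindent\emph{Proof.}
Part (a) follows from Lemma \ref{lem:Q}(ii) and (\ref{eq:Psi}).
For $\alpha<\alpha_*$, Lemma \ref{lem:Q}(iii) shows that a finite value $\gamma=\gamma_\mu^*$ must satisfy $\alpha\gamma\ge(1-\alpha)\theta_\mu(\gamma)$, that is,
\begin{equation}
(\gamma+1-\alpha)\,\varepsilon_\mu(\gamma)\ge1-\alpha .
\label{eq:finite}
\end{equation}
For $\mu=\nu$ this contradicts (\ref{eq:bhat}), because $(1+\gamma)\exp(-\gamma/2)<5/4$.
Hence $\gamma_\nu^*=\infty$.

Let $l\ge15$, so that $\alpha<4/15$.
If $\gamma_{\mu-1}^*=\infty$, the choice $a=(1,0,\dots)$ gives $\gamma^*_\mu\ge1/\alpha>15/4$.
For finite $\gamma$ in this range,
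\[
\frac{\gamma\varepsilon_\mu}{1-\varepsilon_\mu}\le\frac\gamma{\exp(\gamma/2)-1}<0.68<1-\alpha ,
\]
which contradicts (\ref{eq:finite}).
Thus $\gamma_\mu^*=\infty$ all round the cycle.
\eop

\section{Conclusions}

We have determined the best overlaps that can be obtained from Hebbian couplings storing finite limit cycles.
They are given by the least solution of (\ref{eq:stat}), and no ansatz on the stationary state is needed.
For long cycles, changing the neuron raises the storage capacity from $0.269$ to $\alpha_{\rm opt}\simeq0.334$, and memory and repeated passes raise it no further.
For short cycles they give overlaps arbitrarily close to one, from an accurate cue, up to $\alpha_*(l)$.
This loading rate decreases with $l$, whereas the capacity of threshold neurons increases.

The upper bound for nonlocal algorithms and for a growing number of steps is proved only when the other cycles are Gaussian.
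For binary patterns it covers local Lipschitz dynamics with any bounded number of steps.
At a discontinuity of $m_*^\mu$, our bounds place the optimum between its value and its left limit.

\appendix

\section{The equivalence of binary and Gaussian patterns}\label{app:univ}

We show that, for a fixed local dynamics and any smooth function $\chi$, the expectations of $\chi(m^\mu)$ in the two models differ by $o(1)$.
Related universality theorems are given in \cite{chenlam,lwf}.
We give a direct proof by Lindeberg replacement.

Condition on the $\xi^\mu$ and $c^\mu$.
We may assume that each possible value of $(\xi_i,c_i)$ occurs at a positive fraction of the sites.
For any mixture of binary and Gaussian entries, $\|X\|$ has bounded moments, and $\|X\|\le K_0$ except with exponentially small probability.
On that event, a uniform change of the output functions by $\eta$ changes $m^\mu$ by $O(\eta)$.
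We may therefore assume that these functions have bounded derivatives of orders one to four.

Let $\omega$ be a smooth function with $\omega(x)=x$ for $|x|\le\log N$, with $|\omega|\le2\log N$, and with derivatives of orders one to four bounded uniformly in $N$.
Define a truncated dynamics by
\[
k(t)=X\omega(x(t)),\qquad h(t)=X^TS\omega(k(t))+\sum_\mu\bar\xi^{\mu+1}\ip{\bar\xi^\mu}{x(t)},
\]
where $\omega$ acts entrywise.
Let $\tilde m$ be its overlap, and put
\[
\Delta=\frac1N\sum_t\bigl(\|x(t)-\omega(x(t))\|^2+\|k(t)-\omega(k(t))\|^2\bigr).
\]

Let $\partial$ be the derivative with respect to one entry of $X$.
When $\partial$ falls on the matrix in $X\omega(\cdot)$ or $X^TS\omega(\cdot)$, it selects a single entry of $\omega(\cdot)$.
Also, the norm of an entrywise product is at most the product of the norms.
By induction on $t$, the derivatives of orders one to four of $x(t)$, $k(t)$ and $h(t)$ have norm at most $(\log N+\|X\|)^K$, for a constant $K$.
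The vectors themselves have norm at most $\sqrt N(\log N+\|X\|)^K$.
Hence the same derivatives of $\tilde m$ and $\Delta$ are $O(N^{-1/2}(\log N+\|X\|)^{K'})$.

Now replace the $O(N^2)$ entries of $X$ one at a time.
The first three moments agree in the two models, and the fourth moments are $O(N^{-2})$.
By Taylor's formula, the expectation of a smooth function of $(\tilde m,\Delta)$ with bounded derivatives changes in total by $N^{-1/2}(\log N)^{O(1)}$.

It remains to remove the truncation.
Consider the original dynamics in the Gaussian model.
On the convex set $\|X\|\le K_0$, each coordinate of $x(t)$ and $Xx(t)$ is an $O(\sqrt N)$-Lipschitz function of $X$ in the Frobenius norm.
By Gaussian concentration, whp all these coordinates are within $\frac12\log N$ of their medians.
The medians are bounded, because the vectors have norm $O(\sqrt N)$ and each coordinate has the same law as a positive fraction of the others.
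To see the latter, permute the cycles, or the sites with equal $(\xi_i,c_i)$.

Thus whp $\tilde m=m^\mu$ and $\Delta=0$ in the Gaussian model.
By the comparison above, $\Delta=o(1)$ in the binary model.
On $\|X\|\le K_0$ we have $|\tilde m-m^\mu|=O(\sqrt\Delta)$, which completes the proof.

\section{The properties of the quadratic form}\label{app:Q}

\begin{lemma}\label{lem:Q}
(i) If $0<\alpha'<\alpha$ and $l$ is large enough, then $Q[a]\ge\alpha'\sum_k(1+\alpha')^ka_k^2$ for all $a$.

(ii) If $l\ge3$ and $\alpha\ge\alpha_*$, then $Q[a]\ge(\sqrt\alpha-\sqrt{\alpha_*}+\kappa_l)^2a_0^2$ for all $a$.

(iii) If $\alpha<\alpha_*$, then $\Psi_\mu(\theta)\ge\theta_\mu(1-\alpha)/\alpha$.
\end{lemma}

Extend $Q$ to a Hermitian form on finitely supported complex sequences.
Let $G$ now be the shift $(Ga)_k=a_{k+1}$.
Put $H_U=(1-UG)^{-1}$, so that $H_Ua$ is a polynomial in $U$.
Define a Hilbert norm by $\|a\|^2=|a_0|^2+Q[Ga]$.
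The identity ${\cal Q}=\alpha\rho(1+UU'{\cal Q})$ says that
\begin{equation}
Q[a]=\frac\alpha l\sum_\zeta\|H_\zeta a\|^2 .
\label{eq:model}
\end{equation}
For $U^l\ne1$ we have $H_\zeta GH_U=(H_\zeta-H_U)/(\zeta-U)$.
We insert this in $Q[GH_Ua]\le\|H_Ua\|^2$ and use the triangle inequality.
Since $l^{-1}\sum_\zeta|\zeta-U|^{-2}=\rho(U^*,U)$, the result is
\begin{equation}
\Bigl(\sqrt{\alpha\rho(U^*,U)}-1\Bigr)\|H_Ua\|\le\Bigl(\frac\alpha l\sum_\zeta\frac{\|H_\zeta a\|^2}{|\zeta-U|^2}\Bigr)^{1/2}.
\label{eq:resolvent}
\end{equation}

\noindent\emph{Proof of (i).}
On the circle $|U|=s=\sqrt{1+\alpha/2}$ we have $\alpha\rho(U^*,U)\ge\alpha/f(s)$, which tends to $2$ as $l\to\infty$.
For large $l$, (\ref{eq:resolvent}) applied to $Ga$ gives $\|H_UGa\|\le3\|a\|/(s-1)$.
By Cauchy's estimate for the coefficient of $U^{l-1}$,
\[
\eta:=\|G^l\|\le\frac{3s^{1-l}}{s-1}\to0 .
\]
Put $x=(1-G^l)^{-1}a$.
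By (\ref{eq:model}) and the formula for $(1-UU')\rho$,
\[
Q[a]-Q[Ga]=\alpha\bigl(\|x\|^2-\|G^lx\|^2\bigr)\ge\alpha\,\frac{1-\eta}{1+\eta}\,\|a\|^2 .
\]
For large $l$ this gives $Q[a]\ge\alpha'|a_0|^2+(1+\alpha')Q[Ga]$, and iteration proves (i).
\eop

\noindent\emph{Proof of (ii).}
Put $\varrho=s_*^l$ and $\Sigma=\sum_{j<l}s_*^{2j}$, so that $\sqrt{\alpha_*}=(1+\varrho)/\sqrt\Sigma$.
On the circle $|U|=s_*$ we have $\rho(U^*,U)=\Sigma/|1-U^l|^2$, and (\ref{eq:resolvent}) becomes
\[
\Bigl(\sqrt\alpha-\frac{|1-U^l|}{\sqrt\Sigma}\Bigr)\|H_Ua\|
\le\Bigl(\frac\alpha{l\Sigma}\sum_\zeta\Bigl|\frac{1-U^l}{\zeta-U}\Bigr|^2\|H_\zeta a\|^2\Bigr)^{1/2}.
\]
We take geometric means over the circle.
The polynomial $(1-U^l)/(\zeta-U)$ has mean square $\Sigma$, so the geometric mean of the right-hand side is at most $\sqrt{Q[a]}$.
The function $\log\|H_Ua\|$ is subharmonic, so the geometric mean of $\|H_Ua\|$ is at least $\|a\|\ge|a_0|$.
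Finally,
\[
\sqrt{\alpha_*}-\frac{|1-U^l|}{\sqrt\Sigma}
\ge\frac{(1+\varrho)^2-|1-U^l|^2}{2(1+\varrho)\sqrt\Sigma}
=\kappa_l\,\bigl|1+U^l/\varrho\bigr|^2 ,
\]
and $|1+U^l/\varrho|$ has geometric mean one.
The geometric mean is superadditive, so that of the first factor on the left is at least $\sqrt\alpha-\sqrt{\alpha_*}+\kappa_l$.
\eop

\noindent\emph{Proof of (iii).}
Let ${\cal H}$ be the completion of the sequence space under $Q$.
The $Q_{jk}$ grow at most exponentially.
Hence $\psi(U)=(U^k)_{k\ge0}$ is a holomorphic ${\cal H}$-valued function near $0$, with inner products $\ip{\psi(U)}{\psi(U')}={\cal Q}(U^*,U')$.

Suppose that this identity holds near a point $U_0$.
The squared norm of the $n$th Taylor coefficient of $\psi$ at $U_0$ is then the $(n,n)$ Taylor coefficient of ${\cal Q}$ at $(U_0^*,U_0)$.
The series for $\psi$ therefore converges in a disc of radius $d$ whenever ${\cal Q}$ is holomorphic in the bidisc of radius $d$, and the identity persists there.
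On the ray $U=s\exp(i\pi/l)$, the function $\rho$ has no pole, and
\[
\alpha|U|^2\rho(U^*,U)=\frac\alpha{f(1/s)}\le\frac\alpha{\alpha_*}<1 .
\]
Thus $\psi$ continues along the whole ray.
As $s\to\infty$ we have $s^2Q[\psi(U)]\to\alpha/(1-\alpha)$.

Let $\Pi_j$ restrict a sequence to the indices $k\equiv j$ modulo $l$.
These are mutually orthogonal projections in ${\cal H}$.
Let ${\cal K}\subset\mathbb C\oplus{\cal H}\oplus{\cal H}$ be the closure of the triples $(a_0,a,a-Ga)$, where $a$ is finitely supported and constant on each block $nl\le k<(n+1)l$.
For small $U\ne0$, the sequence $a_k=U^{l\lfloor k/l\rfloor}$ shows that
\[
\Bigl(1,\ \sum_{j<l}U^{-j}\Pi_j\psi(U),\ (1-U^l)U^{1-l}\Pi_{l-1}\psi(U)\Bigr)\in{\cal K}.
\]
By analytic continuation this holds along the ray.

Letting $s\to\infty$, we obtain finitely supported block-constant sequences with $a_0=1$, $Q[a]\to0$ and $\limsup Q[a-Ga]\le\alpha/(1-\alpha)$.
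Taking real parts does not increase $Q$.
The jumps of these sequences lie at $k\equiv-1$, where the constraint for $\Psi_\mu$ involves $\theta_\mu$.
Inserting them in (\ref{eq:Psi}) proves (iii).
\eop

\end{document}
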